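\documentclass[a4paper,12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.3cm]{geometry}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cS}{\mathcal{S}}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\dist}{dist}

\title{Multivariate Optimized Certainty Equivalents beyond Orlicz Hearts:
Exact Conditions for Duality and Attainment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
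\maketitle

\begin{abstract}
On an Orlicz heart, a multivariate Optimized Certainty Equivalent (OCE) is a
maximum of penalized expectations over vectors of probability measures. We
extend this theorem to all integrable positions with finite risk and to general
monotone convex loss functions. The maximum is then taken over
sub-probabilities, with a price for the missing mass. We associate with the loss
function a convex set $T\subset\R^d$ and prove that probabilities give the right
value for all positions if and only if $0\in\cl T$. They also attain it whenever
it is finite if and only if $0\in\inte T$. In the intermediate case, the polar
cone of $T$ describes the masses that can be lost. We also give a stochastic
algorithm that converges even when mass is lost.
\end{abstract}

\noindent{\bf Keywords}: Multivariate risk measures, optimized certainty
equivalent, dual attainment, duality gap, risk allocations, stochastic
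algorithms.

\section*{Introduction}

The dual representation of a risk measure expresses a capital requirement as the
largest penalized expected loss over a family of stress scenarios. It goes back
to Artzner et al.\ (1999) in the coherent case, and to F\"ollmer and Schied
(2002) and Frittelli and Rosazza Gianin (2002) in the convex case. A scenario
that attains the largest value prices marginal changes of the position, so one
wants to know both that the formula holds and that it is attained.

For the optimized certainty equivalent (OCE) of Ben-Tal and Teboulle (1986,
2007), the penalty is a divergence. Attainment on Orlicz hearts follows from
Cheridito and Li (2009). Less is known on $L^1$, which Filipovi\'c and Svindland
(2012) identified as the canonical domain of law invariant convex risk measures.
Svindland (2009) gave sufficient conditions for the existence of generalized
subgradients there, and Bo\c{t} and Fr\u{a}tean (2011) computed conjugates and
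subdifferentials of univariate OCEs on $L^p$. The recent axiomatization by
Blier-Wong et al.\ (2026) concerns bounded univariate positions.

For a system of $d$ portfolios, Kaaka\"i, Matoussi and Tamtalini (2022),
following the work of Armenti et al.\ (2018) on shortfall risk, introduced
\[
R(X)=\inf_{w\in\R^d}\{\one\cdot w+E[l(-X-w)]\},\qquad \one=(1,\dots,1).
\]
Their main result, Theorem 1.3, shows that $R$ is a convex risk measure on the
Orlicz heart $M^\theta=\{X:E[l(\lambda|X|)]<\infty\text{ for all }\lambda>0\}$
and that
\begin{equation}\tag{$*$}\label{KMT}
R(X)=\max_{Q}\Big\{E_Q[-X]-E\Big[l^*\Big(\frac{dQ}{dP}\Big)\Big]\Big\},
\end{equation}
where $Q$ runs over vectors of probabilities with finite penalty. Three
restrictions are involved. First, $M^\theta$ can be much smaller than the set on
which $R$ is finite. For an exponential $l$, it requires all exponential moments
of both gains and losses. Second, $l$ has to be finite, since otherwise
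$M^\theta$ does not contain all constants. Third, they assume
$l(x)>\one\cdot x$ for $x\ne0$. For $d\ge2$ this excludes every loss function
that depends only on the total loss.

We remove the three restrictions and determine exactly what remains of
\eqref{KMT}. Theorem \ref{thm:rep} shows that $R(X)$, whenever finite, is a
maximum over vectors of \emph{sub}-probabilities. Our main result, Theorem
\ref{thm:main}, gives necessary and sufficient conditions on $l$ for each of the
three assertions contained in \eqref{KMT}: probabilities give the right value,
they attain it, and the optimal penalty is finite. It also identifies the
vectors of mass that can be lost. For the loss functions of Kaaka\"i et al., it
reads as follows.
\begin{itemize}
\item Formula \eqref{KMT} holds on all of $L^1$ with a supremum.
\item If its two terms are put under one expectation, the supremum is attained
for every $X$ with $R(X)<\infty$ if and only if, for some $C$ and all $x$,
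\[
l(x+\one)\le C(1+\|x\|+|l(x)|).
\]
\item It is attained with a finite penalty for every such $X$ if and only if $l$
is finite and $l(2x)\le C(1+\|x\|+|l(x)|)$.
\end{itemize}
To our knowledge these equivalences are new even for $d=1$. Two phenomena appear
only when $d\ge2$. The lost masses of the different portfolios are tied together
by a cone, which can be any closed convex subcone of $\R^d_+$. Moreover, without
the strict inequality on $l$, the duality gap can be positive and finite.

Several of our tools are classical. Singular dual variables for integral
functionals are due to Rockafellar (1971), whose method we follow in Theorem
\ref{thm:rep}. They are familiar in entropy minimization (Borwein and Lewis,
1993) and in utility maximization (Biagini and Frittelli, 2008). Passing to a
face when a constraint qualification fails is the facial reduction of Borwein
and Wolkowicz (1981); see Csisz\'ar and Mat\'u\v{s} (2012) for integral
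functionals. Our discrete counterexamples develop the usual argument for the
necessity of the $\Delta_2$ condition (Krasnosel'skii and Rutickii, 1961). The
search for a minimal condition on $l$ is in the spirit of Kramkov and
Schachermayer (1999).

The loss of mass also matters for computation. The stochastic algorithms of
Bardou et al.\ (2009), Kaaka\"i et al.\ (2022) and Ghosh et al.\ (2024) look for
a root of the first order condition, and outside $M^\theta$ there may be no root.

The paper is organized as follows. Section \ref{sec:oce} contains the
representation, the characterization of risk allocations and the main theorem.
Section \ref{sec:comp} gives an algorithm that does not need a root. Section
\ref{sec:ex} is devoted to examples.

\section{Multivariate OCE on $L^1$}\label{sec:oce}

We work on an atomless probability space $(\Omega,\mathcal F,P)$. The absence of
atoms is used only to construct positions with a prescribed law. The spaces
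$L^1$ and $L^\infty$ consist of $\R^d$-valued random vectors, inequalities
between vectors are componentwise, and $I_F$ is the indicator of an event $F$.
We write $f^*$ for the convex conjugate of $f$, $\ri$ for the relative interior,
and $T^\circ=\{z:z\cdot u\le0\text{ for all }u\in T\}$ for the polar cone of a
set $T$. The letters $c,C$ denote positive finite constants that may change from
line to line. Throughout, $X$ is a vector of profits and $Y:=-X$.

We will use the following standard facts.
\begin{itemize}
\item[(F1)] If $f$ is a normal integrand, $p\in\{1,\infty\}$ and
$E[f(\cdot,H)]<\infty$ for some $H\in L^p$, then
$\inf_{H\in L^p}E[f(\cdot,H)]=E[\inf_xf(\cdot,x)]$ (Rockafellar and Wets, 1998,
Theorem 14.60).
\item[(F2)] A positive linear functional on $L^\infty$ has the form
$H\mapsto E[Z\cdot H]+\xi_s(H)$, where $0\le Z\in L^1$, $\xi_s$ is positive, and
there are events $F_n$ with $P(F_n)\to0$ and $\xi_s(H)=\xi_s(HI_{F_n})$ for all
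$H$ and $n$ (Yosida and Hewitt, 1952).
\item[(F3)] If an integrable vector takes its values in a convex subset of
$\R^d$, closed or not, then its mean belongs to that set.
\item[(F4)] A proper convex function on $\R^d$ is subdifferentiable on the
relative interior of its domain. On the interior it is locally Lipschitz and
differentiable almost everywhere. If it is finite, all its subgradients lie in
the closed convex hull of its gradients (Rockafellar, 1970, Theorems 10.4, 23.4,
25.5 and 25.6).
\end{itemize}

\begin{Definition}
A \emph{loss function} is a proper, lower semicontinuous, convex and
nondecreasing function $l:\R^d\to(-\infty,\infty]$ with $l(x)\ge\one\cdot x$ for
all $x$. It is \emph{strict} if $l(0)=0$ and $l(x)>\one\cdot x$ for $x\neq0$.
For $X\in L^1$ we set
\begin{equation}\label{OCE}
R(X)=\inf_{w\in\R^d}\{\one\cdot w+E[l(Y-w)]\},\qquad
A(X)=\{w:E[l(Y-w)]<\infty\}.
\end{equation}
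If $X\in\dom R:=\{R<\infty\}$, a minimizer in \eqref{OCE} is called a
\emph{risk allocation}.
\end{Definition}

The loss functions of Kaaka\"i et al.\ (2022) are the strict ones. Since
$R(0)=\inf_x\{l(x)-\one\cdot x\}$, our lower bound on $l$ only says, up to an
additive constant, that $R(0)>-\infty$. We put
\[
h(y)=l(y)-\one\cdot y\ge0,\qquad B=\dom h^*=\dom l^*-\one .
\]
Then $h^*(v)=l^*(\one+v)$ and $0\in B$. The monotonicity of $l$ gives
$\dom l^*\subset\R^d_+$ and
\begin{equation}\label{mono}
h(x)\le h(x')+\one\cdot(x'-x)\qquad\text{for }x\le x'.
\end{equation}
The dual variables are the densities of sub-probabilities and of probabilities,
\[
\cS=\{Z\in L^1:Z\ge0,\ E[Z]\le\one\},\qquad \cD=\{Z\in\cS:E[Z]=\one\}.
\]
We call $\delta(Z)=\one-E[Z]$ the \emph{defect} of $Z$ and $\alpha(Z)=E[l^*(Z)]$
its \emph{penalty}. For $X\in\dom R$ and $Z\in\cS$, let
\[
J(X,Z)=E[Z\cdot Y-l^*(Z)].
\]
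This is well defined in $[-\infty,\infty)$, because for $w\in A(X)$
\begin{equation}\label{fenchel}
Z\cdot Y-l^*(Z)\le l(Y-w)+Z\cdot w .
\end{equation}

Our first theorem holds for every loss function.

\begin{Theorem}\label{thm:rep}
The map $R:L^1\to(-\infty,\infty]$ is convex, monotone and cash invariant, and
it is positively homogeneous if $l$ is. For every $X\in\dom R$,
\begin{equation}\label{rep}
R(X)=\max_{Z\in\cS}\Big\{J(X,Z)+\inf_{w\in A(X)}\delta(Z)\cdot w\Big\}.
\end{equation}
\end{Theorem}

\begin{proof}\
\begin{itemize}
\item Risk measure properties: We have $R(X)\ge E[\one\cdot Y]>-\infty$. The
objective in \eqref{OCE} is jointly convex in $(X,w)$ and nonincreasing in $X$,
so $R$ is convex and nonincreasing. Translating $w$ gives
$R(X+m)=R(X)-\one\cdot m$, and rescaling $w$ gives the homogeneity.

\item Upper bound on the dual objective: By \eqref{fenchel}, for $Z\in\cS$ and
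$w\in A(X)$,
\begin{equation}\label{weak}
J(X,Z)+\inf_{w'\in A(X)}\delta(Z)\cdot w'\le J(X,Z)+\delta(Z)\cdot w
\le\one\cdot w+E[l(Y-w)].
\end{equation}
Thus the dual objective never exceeds $R(X)$.

\item Attainment: By monotonicity and cash invariance, the convex function
$H\mapsto R(X-H)$ is finite and Lipschitz on $L^\infty$. Let $\xi$ be a
subgradient at $0$. The same two properties show that $\xi$ is positive and that
$\xi(w)=\one\cdot w$ for constant $w$. Moreover,
\begin{equation}\label{sub}
E[l(Y+H)]\ge R(X-H)\ge R(X)+\xi(H),\qquad H\in L^\infty .
\end{equation}
Decompose $\xi$ as in (F2). Then $\xi_s(w)=\delta(Z)\cdot w$ for constant $w$,
so $Z\in\cS$. Fix $w\in A(X)$ and $H\in L^\infty$ with $E[l(Y+H)]<\infty$. Apply
\eqref{sub} to $H_n=HI_{F_n^c}-wI_{F_n}$, for which
$\xi_s(H_n)=-\delta(Z)\cdot w$. Dominated convergence gives
\[
R(X)\le E[l(Y+H)-Z\cdot H]+\delta(Z)\cdot w .
\]
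By (F1), the infimum of the expectation over $H$ is $J(X,Z)$. Taking the infimum
over $w$ shows that $Z$ attains the value $R(X)$. \qedhere
\end{itemize}
\end{proof}

A \emph{maximizer} will always mean a maximizer in \eqref{rep}. Both terms of
\eqref{rep} are finite at a maximizer $Z$. In particular $Z\cdot Y-l^*(Z)$ is
integrable, so $\alpha(Z)<\infty$ if and only if $Z\cdot X$ is integrable. The
next corollary contains \eqref{KMT}, since every $X\in M^\theta$ satisfies its
assumption.

\begin{Corollary}\label{cor:heart}
Let $l$ be finite and $X\in L^1$. If $E[l(-\lambda X)]<\infty$ for some
$\lambda>1$, then $R(X)<\infty$, and every maximizer belongs to $\cD$ and has a
finite penalty.
\end{Corollary}

\begin{proof}
Each $Y-w$ is a convex combination of $\lambda Y$ and a constant. Hence
$A(X)=\R^d$, which forces $\delta(Z)=0$ at a maximizer. Fenchel's inequality at
$\lambda Y$ reads
$(\lambda-1)l^*(Z)\le l(\lambda Y)-\lambda(Z\cdot Y-l^*(Z))$, and the right-hand
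side is integrable.
\end{proof}

We next compute the value that probabilities alone produce. They see only a part
of $l^*$, which we now isolate.

\begin{Definition}
Let $L$ be the linear space of all $v$ such that $\varepsilon v\in B$ and
$-\varepsilon v\in B$ for some $\varepsilon>0$. The \emph{reduced loss function}
is
\[
\bar l(y)=\one\cdot y+g(y),\qquad g(y)=\sup_{v\in L}\{v\cdot y-h^*(v)\}.
\]
We denote by $\bar R$ the OCE associated with $\bar l$.
\end{Definition}

We have $0\le g\le h$, and $g$ is invariant under translations by $L^\perp$. The
conjugate $g^*$ equals $h^*$ on $L$ and $+\infty$ elsewhere. Since
$\one+B\subset\R^d_+$, the function $\bar l$ is nondecreasing. It is therefore a
loss function, and $g$ satisfies \eqref{mono}. By convexity, $h^*$ is bounded
above on a neighbourhood of $0$ in $L$, so that
\begin{equation}\label{coercive}
g(y)\ge c\|\pi_Ly\|-C,
\end{equation}
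where $\pi_L$ is the orthogonal projection on $L$.

The equality $\bar l=l$ holds if and only if $B\subset L$, that is,
$\one\in\ri\dom l^*$. This covers strict loss functions. Indeed, $h$ is then
bounded below by some $c>0$ on the unit sphere, so $h(y)\ge c\|y\|-c$ and
$\one\in\inte\dom l^*$. It also covers $l(x)=\varphi(\one\cdot x)$ for a strict
univariate loss function $\varphi$.

\begin{Lemma}\label{lem:face}
If $V\in L^1$, $V\in B$ a.s.\ and $E[V]\in L$, then $V\in L$ a.s.
\end{Lemma}

\begin{proof}
Let $\mathcal C$ be the convex cone generated by $B$, so that
$L=\mathcal C\cap(-\mathcal C)$. By (F3), $E[VI_F]\in\mathcal C$ for every event
$F$. Also $-E[VI_F]=E[VI_{F^c}]-E[V]\in\mathcal C$. Thus $E[VI_F]\in L$ for all
$F$, which gives the result.
\end{proof}

\begin{Proposition}\label{prop:hull}
The infimum defining $\bar R(X)$ is attained, $\bar R$ is the lower
semicontinuous hull of $R$ on $L^1$, and
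\begin{equation}\label{hull}
\bar R(X)=\sup_{Z\in\cD\cap L^\infty}\{E[-Z\cdot X]-\alpha(Z)\},\qquad X\in L^1 .
\end{equation}
\end{Proposition}

\begin{proof}
For $f\in\{g,h\}$ put $D_f(Y)=\inf_wE[f(Y-w)]$. Then
$R(X)=E[\one\cdot Y]+D_h(Y)$ and $\bar R(X)=E[\one\cdot Y]+D_g(Y)$, and in $D_g$
we may restrict $w$ to $L$.

Suppose that $Y_n\to Y$ in $L^1$, $w_n\in L$ and $E[g(Y_n-w_n)]\to b<\infty$. By
\eqref{coercive}, $(w_n)$ is bounded. Along a subsequence, $w_n\to w$ and
$Y_n\to Y$ a.s., and Fatou's lemma gives $E[g(Y-w)]\le b$. Hence the infimum in
$D_g$ is attained and $D_g$ is lower semicontinuous.

For $V\in L^\infty$, (F1) gives $D_f^*(V)=\sup_w w\cdot E[V]+E[f^*(V)]$. This is
infinite unless $E[V]=0$, and in that case $E[g^*(V)]=E[h^*(V)]$ by Lemma
\ref{lem:face}. So $D_g^*=D_h^*$, and the Fenchel--Moreau theorem yields
$D_g=D_h^{**}$. With $Z=\one+V$, this proves the remaining assertions.
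\end{proof}

Unbounded probability densities do not give a larger value. Indeed, if $Z\in\cD$
and $l^*(Z)<\infty$ a.s., then $l^*(Z)=\bar l^*(Z)$ by Lemma \ref{lem:face}, and
\eqref{weak} applies to $\bar l$. We now turn to risk allocations.

\begin{Theorem}\label{thm:alloc}
If $\one\in\ri\dom l^*$, then every $X\in\dom R$ has a risk allocation. For
finite $l$ the converse holds. For any loss function, $m\in A(X)$ and $Z\in\cS$
are a risk allocation and a maximizer if and only if
\begin{equation}\label{foc}
Z\in\partial l(Y-m)\ \text{a.s.}\qquad\text{and}\qquad
\delta(Z)\cdot(w-m)\ge0\quad\text{for all }w\in A(X).
\end{equation}
\end{Theorem}

\begin{proof}
The first claim follows from Proposition \ref{prop:hull}, since $\bar l=l$.
Suppose that $l$ is finite and $0\notin\ri B$. There is a vector $e$ with
$e\cdot v\le0$ on $B$, and with strict inequality somewhere on $B$. Then
$h(\cdot+e)\le h$, and the two functions differ because their conjugates do. By
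continuity they differ on an open set. Take $Y$ with full support and
$E[\|Y\|+h(Y)]<\infty$. Then $E[h(Y-w+e)]<E[h(Y-w)]$ for all $w\in A(X)$, so
there is no risk allocation.

Finally, \eqref{foc} says that both inequalities in \eqref{weak} are equalities
for $w=m$. By Theorem \ref{thm:rep}, this is equivalent to the optimality of $m$
and $Z$.
\end{proof}

The following set decides when the defect can be dispensed with.

\begin{Definition}
Let $\Psi(y)=1+\|y\|+g(y)$. The set of \emph{tame shifts} of $l$ is
\[
T=\{u\in\R^d:\ \text{there is $C$ such that }h(y+u)\le C\Psi(y)
\text{ for all }y\in\R^d\}.
\]
We denote by $K$ the set of tame shifts of $\bar l$, obtained by replacing
$h(y+u)$ with $g(y+u)$.
\end{Definition}

When $\bar l=l$, in particular for strict loss functions, we have $0\in T=K$. In
general $T$ may be empty.

\begin{Lemma}\label{lem:T}
The set $K$ is a convex cone containing $-\R^d_+$ and $L^\perp$. The set $T$ is
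convex, and $T+K=T\subset K$. Consequently:
\begin{enumerate}
\item If $0\in\cl T$, then $-\varepsilon\one\in T$ for all $\varepsilon>0$,
$\cl T=\cl K$, and $T^\circ\subset L\cap\R^d_+$.
\item The conditions $0\in\inte T$, $\one\in T$ and $T=\R^d$ are equivalent.
\end{enumerate}
\end{Lemma}

\begin{proof}
Both sets are convex because $g$ and $h$ are, and $T\subset K$ because $g\le h$.
The set $K$ contains $-\R_+^d$ by \eqref{mono} and $L^\perp$ by invariance. For
$k\in K$ we have $\Psi(y+k)\le C\Psi(y)$, which gives $K+K\subset K$ and
$T+K\subset T$. A convex set that contains $0$ and is stable under addition is a
cone. Item 1 follows from $T+K=T\subset K$. If $0\in\inte T$ or $\one\in T$,
then the convex cone $K\supset T\cup(-\R^d_+)$ is $\R^d$, and so
$T=T+K=\R^d$.
\end{proof}

Let $G$ be the set of points of $\inte\dom g$ at which $g$ is differentiable,
and put $W=\Psi+\|\nabla g\|$ on $G$. The next lemma provides a single law that
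detects every shift outside $\cl T$ and under which the gradient remains
integrable. Monotonicity is what makes these two requirements compatible.

\begin{Lemma}\label{lem:nu}
There is a probability measure $\nu$ carried by $G$ such that
\begin{equation}\label{nu}
\int W\,d\nu<\infty\qquad\text{and}\qquad
\int h(y+u)\,\nu(dy)=\infty\quad\text{for all }u\notin\cl T .
\end{equation}
\end{Lemma}

\begin{proof}
We first show that if $h(y+u)\le CW(y)$ for all $y\in G$, then $u\in\cl T$. Fix
$\varepsilon>0$ and $x\in\dom g$. The box
$[x-2\varepsilon\one,x-\varepsilon\one]$ lies in $\inte\dom g$, so it contains a
point $y\in G$. The points $y$ and $y\pm\varepsilon e_i$ lie in
$[x-3\varepsilon\one,x]$, where $0\le g\le g(x)+3d\varepsilon$ by \eqref{mono}.
Convexity gives $\varepsilon|\partial_ig(y)|\le g(x)+3d\varepsilon$. Hence
$W(y)\le C_\varepsilon\Psi(x)$, with $C_\varepsilon$ independent of $x$. By
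\eqref{mono} again,
\[
h(x+u-2\varepsilon\one)\le h(y+u)+d\varepsilon
\le(CC_\varepsilon+d\varepsilon)\Psi(x).
\]
So $u-2\varepsilon\one\in T$ for every $\varepsilon>0$, and $u\in\cl T$.

For each $u\in\mathbb Q^d\setminus\cl T$ we can therefore choose $y_n\in G$,
$n\ge1$, with $h(y_n+u)\ge2^nW(y_n)$. The measure
\begin{equation}\label{atoms}
\nu_u=\sum_{n\ge1}\frac{2^{-n}}{W(y_n)}\,\mathrm{Dirac}(y_n)
\end{equation}
satisfies $\int W\,d\nu_u=1$ and $\int h(y+u)\,\nu_u(dy)=\infty$. Add these
countably many measures with positive summable weights, together with one Dirac
mass in $G$. As $W\ge1$, the sum is a finite nonzero measure. Let $\nu$ be its
normalization. Any $u\notin\cl T$ dominates a rational vector outside $\cl T$,
so \eqref{nu} follows from \eqref{mono}.
\end{proof}

We can now prove our main result.

\begin{Theorem}\label{thm:main}
Let $l$ be a loss function.
\begin{enumerate}
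\item[(i)] The representation
\begin{equation}\label{prob}
R(X)=\sup_{Z\in\cD\cap L^\infty}\{E[-Z\cdot X]-\alpha(Z)\}
\end{equation}
holds for all $X\in L^1$ if and only if $0\in\cl T$. This is also equivalent to
the lower semicontinuity of $R$ on $L^1$.
\end{enumerate}
Assume from now on that $0\in\cl T$, as is the case for every strict loss
function.
\begin{enumerate}
\item[(ii)] The defect of every maximizer belongs to
$T^\circ\cap(\one-\dom\bar l^*)$. Conversely, every vector in
$T^\circ\cap(\one-\ri\dom\bar l^*)$ is the defect of a maximizer for some
$X\in\dom R$. If $l$ is finite, $X$ can be chosen so that this maximizer is
unique.
\item[(iii)] Every $X\in\dom R$ has a maximizer in $\cD$ if and only if
$0\in\inte T$, that is, if and only if
\begin{equation}\label{E}
h(y+\one)\le C\Psi(y),\qquad y\in\R^d .
\end{equation}
In that case all maximizers belong to $\cD$.
\item[(iv)] Every $X\in\dom R$ has a maximizer in $\cD$ with finite penalty if
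and only if $l$ is finite and
\begin{equation}\label{Delta}
h(2y)\le C\Psi(y),\qquad y\in\R^d .
\end{equation}
\end{enumerate}
\end{Theorem}

\begin{proof}
By Proposition \ref{prop:hull}, both \eqref{prob} and lower semicontinuity are
equivalent to $R=\bar R$. The inequality $R\ge\bar R$ always holds.
\begin{itemize}
\item Necessity in (i): Suppose that $0\notin\cl T$. By \eqref{coercive}, the
set $M$ of minimizers of $g$ in $L$ is nonempty and compact. Let $\mu$ be a
probability measure with support $M$, and put $F(u)=\int g(y+u)\,\mu(dy)$. Then
$F\ge F(0)=\min g$. If $u\in L$ and $F(u)=F(0)$, then $M+u\subset M$, so $u=0$.

The function $F$ is lower semicontinuous and coercive on $L$, and both $F$ and
$\cl T$ are invariant under $L^\perp$. Hence there is $\eta>0$ with
$F\ge F(0)+\eta$ on $\cl T$. Let $Y$ have the law $(1-p)\mu+p\nu$, with $0<p<1$
and $\nu$ as in Lemma \ref{lem:nu}. Then $Y\in L^1$, and $E[h(Y+u)]=\infty$ for
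$u\notin\cl T$. Since $h\ge g\ge0$,
\[
D_h(Y)\ge(1-p)(F(0)+\eta),\qquad D_g(Y)\le(1-p)F(0)+p\int g\,d\nu .
\]
For small $p$ we obtain $R(X)>\bar R(X)$.
\end{itemize}
In the rest of the proof, $0\in\cl T$.
\begin{itemize}
\item Location of the defects: Let $Z$ be a maximizer for $X\in\dom R$, with
defect $\delta$. If $w\in A(X)$, then $\Psi(Y-w)$ is integrable, so
$w-u\in A(X)$ for all $u\in T$. By iteration, $w-nu\in A(X)$ for all $n$. Since
the infimum in \eqref{rep} is finite, $\delta\cdot u\le0$. Thus
$\delta\in T^\circ\subset L$. As $Z-\one\in B$ a.s., Lemma \ref{lem:face} gives
\begin{equation}\label{same}
l^*(Z)=\bar l^*(Z)<\infty\quad\text{a.s.}
\end{equation}
By (F3), $\one-\delta\in\dom\bar l^*$. This is the first claim of (ii).

\item Sufficiency in (i): Let $X\in L^1$ and $w\in\R^d$ satisfy
$E[\bar l(Y-w)]<\infty$. Since $-\varepsilon\one\in T$, we have
$w+\varepsilon\one\in A(X)$ for all $\varepsilon>0$. So $X\in\dom R$. For every
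maximizer $Z$, we deduce from \eqref{rep}, \eqref{same} and Fenchel's inequality
that
\begin{equation}\label{chain}
R(X)\le E[Z\cdot Y-\bar l^*(Z)]+\delta(Z)\cdot w
\le\one\cdot w+E[\bar l(Y-w)].
\end{equation}
Hence $R\le\bar R$.

\item Construction of a given defect: Let $\Gamma\subset\dom g^*$ be the convex
hull of $\nabla g(G)$. Let $\nu$ be any probability on $G$ satisfying
\eqref{nu}, and let $\delta\in T^\circ$. We consider two cases:
\[
\text{(a)}\ -\delta\in\ri\dom g^*,\qquad\qquad\text{(b)}\ -\delta\in\ri\Gamma .
\]
By (F3), $b=\int\nabla g\,d\nu\in\Gamma$. For small $p>0$, the vector
$v=(-\delta-pb)/(1-p)$ belongs to $\ri\dom g^*$ in case (a) and to $\Gamma$ in
case (b). In case (a), (F4) applied to $g^*$ shows that $v$ is a subgradient of
$g$ at some point. In case (b), $v$ is a finite convex combination of gradients.
So there is a finitely valued random pair $(Y_0,V_0)$ with
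$V_0\in\partial g(Y_0)$ and $E[V_0]=v$, and with $Y_0\in G$ in case (b).

Let $(Y,V)$ be distributed as $(Y_0,V_0)$ with probability $1-p$, and as
$(y,\nabla g(y))$ under $\nu$ with probability $p$. Then $\Psi(Y)$ and $V$ are
integrable, $V\in\partial g(Y)$ and $E[V]=-\delta$. Put $X=-Y$ and $Z=\one+V$.
By (i), $R(X)\le E[\bar l(Y)]<\infty$. The vector $Z$ belongs to $\cS$ and has
defect $\delta$. As $Z\in\partial\bar l(Y)$ and $V\in L$, we have
$J(X,Z)=E[\bar l(Y)]$. By \eqref{nu}, $A(X)\subset-\cl T$, so
$\delta\cdot w\ge0$ on $A(X)$. Therefore
\[
R(X)\le E[\bar l(Y)]\le J(X,Z)+\inf_{w\in A(X)}\delta\cdot w\le R(X).
\]
Thus $Z$ is a maximizer and $R(X)=E[\bar l(Y)]$.

For any maximizer $Z'$, the inequalities \eqref{chain} with $w=0$ are now
equalities, so $Z'\in\partial\bar l(Y)$ a.s. In case (b) we have $Y\in G$ a.s.,
and $\one+\nabla g(Y)$ is the only maximizer.

If $l$ is finite, then $g$ is finite and (F4) gives
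$\ri\dom g^*\subset\cl\Gamma$. The convex sets $\Gamma$ and $\dom g^*$ then have
the same closure and the same relative interior, so (a) and (b) coincide. This
completes the proof of (ii).

\item Proof of (iii): If $T=\R^d$, then $T^\circ=\{0\}$, and all maximizers
belong to $\cD$ by (ii). Suppose that $T\ne\R^d$. Since $T+K=T\neq\emptyset$,
the convex cone $K$ is not $\R^d$. Hence $T^\circ=K^\circ$ contains a vector
$n_0\ne0$. We claim that
\begin{equation}\label{span}
\R_+\Gamma+T^\circ=L .
\end{equation}
The left-hand side is a convex cone in $L$. If it is not $L$, there is
$e\in L\setminus\{0\}$ such that $e\cdot\nabla g\le0$ on $G$ and
$e\in K^{\circ\circ}=\cl K$. From $\dom g+K\subset\dom g$ we get
$\inte\dom g+\cl K\subset\inte\dom g$. Fix $y_0\in\inte\dom g$ and $t>0$, and
choose $x_j\in G$ converging to $x=y_0+te\in\inte\dom g$. The gradients
$\nabla g(x_j)$ are bounded, and
\[
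g(y_0)\ge g(x_j)-t\,\nabla g(x_j)\cdot e+\nabla g(x_j)\cdot(x-x_j)
\ge g(x_j)+o(1).
\]
So $g(y_0+te)\le g(y_0)$ for all $t>0$, contradicting \eqref{coercive}. This
proves \eqref{span}.

Choose $v_0\in\ri\Gamma$ and write $-v_0-n_0=sv_1+n_1$, with $s\ge0$,
$v_1\in\Gamma$ and $n_1\in T^\circ$. Then
\[
\delta:=\frac{n_0+n_1}{1+s}=-\frac{v_0+sv_1}{1+s}\in T^\circ\cap(-\ri\Gamma),
\]
and $\delta\ne0$ because $T^\circ\subset\R^d_+$. Case (b) of the construction
gives a position whose only maximizer is outside $\cD$. Together with Lemma
\ref{lem:T}, this proves (iii).

\item Sufficiency in (iv): If $l$ is finite and \eqref{Delta} holds, then
$h(y+u)\le\frac12h(2y)+\frac12h(2u)$ shows that $T=\R^d$. For $X\in\dom R$ we
thus have $A(X)=\R^d$, so $\Psi(Y)$ is integrable. By \eqref{Delta},
$E[l(2Y)]<\infty$, and Corollary \ref{cor:heart} applies.

\item Necessity in (iv): By (iii), $T=K=\R^d$. Hence $g$ and $h$ are finite and
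$h\le C\Psi$. Also $W\le C\Psi$, because
$|\partial_ig(y)|\le\max_\pm g(y\pm e_i)$. We claim that
\begin{equation}\label{elastic}
\nabla g(y)\cdot y\le C_1\Psi(y),\qquad y\in G,
\end{equation}
for some $C_1>0$. Otherwise there are $y_n\in G$ with
$\nabla g(y_n)\cdot y_n\ge2^nW(y_n)$. Let $\nu$ be the normalization of the
measure \eqref{atoms} built on these points. It satisfies \eqref{nu}, whose
second part is now void. Case (b) of the construction, with $\delta=0$, gives a
position whose only maximizer has the penalty
$E[\nabla g(Y)\cdot Y-g(Y)]=\infty$. This contradicts the assumption and proves
\eqref{elastic}.

Let $\lambda=1-1/(2C_1+2)$. For $y\in G$, convexity and \eqref{elastic} give
\[
\Psi(\lambda y)\ge\Psi(y)-(1-\lambda)\big(\|y\|+\nabla g(y)\cdot y\big)
\ge\tfrac12\Psi(y).
\]
By continuity, $\Psi(y)\le2\Psi(\lambda y)$ on $\R^d$. Choose $k$ with
$2\lambda^k\le1$. Since $\Psi$ is convex and at least $1$, we obtain
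$\Psi(2y)\le2^k\Psi(2\lambda^ky)\le2^k\Psi(0)\Psi(y)$. Combined with
$h\le C\Psi$, this gives \eqref{Delta}. \qedhere
\end{itemize}
\end{proof}

\begin{Remark}\label{rem}\
\begin{enumerate}
\item Let $X\in\dom R$. A vector $Z\in L^1$ satisfies
$R(X+H)\ge R(X)-E[Z\cdot H]$ for all $H\in L^\infty$ if and only if it is a
maximizer in $\cD$. One direction is \eqref{weak} for $X+H$. The other is the
proof of Theorem \ref{thm:rep} with $\xi_s=0$. So (iii) also determines when $R$
has an integrable subgradient, in this sense, at every point of its domain.

\item Suppose that $Z\in\partial l(Y-m)$ a.s.\ and $E[Z]=\one$, with
$X\in\dom R$. The subgradient inequality gives $m\in A(X)$, and $Z$ is a
maximizer by Theorem \ref{thm:alloc}. Conversely, a risk allocation and a
maximizer in $\cD$ form such a pair. Thus, for a strict loss function, the first
order condition $\one\in E[\partial l(-X-m)]$ of Kaaka\"i et al.\ (2022, Theorem
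1.5) is solvable for all $X\in\dom R$ if and only if \eqref{E} holds.

\item The defect is the mass that escapes along maximizing sequences. Let
$l=\bar l$, let $m$ be a risk allocation, and assume that $U=Y-m\in G$ a.s., so
that the maximizer is $Z=\nabla l(U)$. If $Z^n\in\cD$ and $J(X,Z^n)\to R(X)$,
then $\varepsilon_n=l(U)+l^*(Z^n)-Z^n\cdot U\ge0$ has mean
$R(X)-J(X,Z^n)\to0$. Since
$\pm tZ^n_i\le l(U\pm te_i)-l(U)+\varepsilon_n$ for all $t>0$, we get $Z^n\to Z$
in probability. Hence
\[
E|Z_i^n-Z_i|=\delta_i(Z)+2E[(Z_i-Z^n_i)^+]\longrightarrow\delta_i(Z).
\]
\end{enumerate}
\end{Remark}

\section{Computational aspects}\label{sec:comp}

Theorems 2.1 and 2.2 of Kaaka\"i et al.\ (2022) prove the convergence of a
projected Robbins--Monro algorithm and of a companion estimator of $R(X)$. They
assume differentiability, strict convexity, second moments, and a known compact
set containing the allocation. By Remark \ref{rem}, the equation that this
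algorithm solves may have no solution outside $M^\theta$. We show that a slowly
relaxed cap on the dual variable gives convergence on all of $\dom R$, without
these assumptions. We make no claim about rates.

Fix $\gamma\in(\frac12,1)$ and $0<\kappa<\gamma-\frac12$. Put
$\gamma_n=n^{-\gamma}$, $k_n=n^\kappa$ and
\[
h_n(y)=\max_{\|v\|\le k_n}\{v\cdot y-h^*(v)\}.
\]
This is the classical Lipschitz regularization of $h$. The functions $h_n$ are
nonnegative, convex and $k_n$-Lipschitz, and they increase to $h$. Let
$v_n(y)\in\partial h_n(y)$ be the optimal $v$ of least norm. For $d=1$ and
differentiable $h$, it is $h'(y)$ clipped to $[-k_n,k_n]$. Given independent
copies $X_n=-Y_n$ of $X$ and $m_1\in\R^d$, define
\begin{equation}\label{SA}
m_{n+1}=m_n+\gamma_nv_n(Y_n-m_n),\qquad
R_n=\frac1n\sum_{j=1}^n\big(\one\cdot Y_j+h_j(Y_j-m_j)\big).
\end{equation}

\begin{Theorem}
Assume that $\one\in\inte\dom l^*$, as is the case for strict loss functions.
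Let $X\in\dom R$ and let $S$ be its set of risk allocations. Then, almost
surely, $\dist(m_n,S)\to0$ and $R_n\to R(X)$.
\end{Theorem}

\begin{proof}
Write $V_n=v_n(Y_n-m_n)$. The continuous functions $f_n(w)=E[h_n(Y-w)]$ increase
to $f(w)=E[h(Y-w)]$, and $f_1$ is coercive because $0\in\inte B$. The set $S$ of
minimizers of $f$ is nonempty, convex and compact. Let $f_{\min}=\min f$ and let
$\pi$ be the projection on $S$.
\begin{itemize}
\item Allocations: Fix $\eta>0$. The compact sets
$\{w:\dist(w,S)\ge\eta,\ f_n(w)\le f_{\min}+1/n\}$ decrease and have empty
intersection. So there is $N$ such that $f_n(w)\ge f_{\min}+1/N$ whenever
$n\ge N$ and $\dist(w,S)\ge\eta$.

Let $\psi(w)=((\dist(w,S)-\eta)^+)^2$ and $a(w)=(1-\eta/\dist(w,S))^+$, with
$a=0$ on $S$. The projection of $w$ on the closed $\eta$-neighbourhood of $S$ is
$w-a(w)(w-\pi w)$, whence
\[
\psi(w+x)\le\psi(w)+2a(w)(w-\pi w)\cdot x+\|x\|^2 .
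\]
Moreover $V_n\cdot(m_n-\pi m_n)\le h_n(Y_n-\pi m_n)-h_n(Y_n-m_n)$, and
$f_n\le f_{\min}$ on $S$. For $n\ge N$ we get
\[
E[\psi(m_{n+1})\mid X_1,\dots,X_{n-1}]
\le\psi(m_n)-\tfrac2N\gamma_na(m_n)+\gamma_n^2k_n^2 .
\]
Since $\sum\gamma_n^2k_n^2<\infty$, the supermartingale convergence theorem
shows, as in Robbins and Siegmund (1971), that $\psi(m_n)$ converges and
$\sum\gamma_na(m_n)<\infty$ a.s. As $\sum\gamma_n=\infty$, the limit is $0$.
Letting $\eta\downarrow0$ along a sequence gives $\dist(m_n,S)\to0$.

\item Upper bound on $R_n$: We use the regret computation of Zinkevich (2003).
Fix $m^*\in S$ and let $r_j=\|m_j-m^*\|^2$, an a.s.\ bounded sequence. Expanding
$r_{j+1}$ and using the subgradient inequality, we find
\[
h_j(Y_j-m_j)\le h(Y_j-m^*)+\frac{r_j-r_{j+1}}{2\gamma_j}
+\frac{\gamma_jk_j^2}2 .
\]
Summation by parts gives
$\sum_{j\le n}(r_j-r_{j+1})/\gamma_j\le\sup_jr_j/\gamma_n=o(n)$. Also
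$\gamma_jk_j^2\to0$. By the law of large numbers,
$\limsup R_n\le E[\one\cdot Y]+f_{\min}=R(X)$.

\item Lower bound on $R_n$: Fix $i$, and let $\varphi_i=\min(h_i,i)$ and
$\Phi_i(w)=E[\varphi_i(Y-w)]$. The variables $\varphi_i(Y_j-m_j)-\Phi_i(m_j)$
are bounded martingale differences, so their averages tend to $0$ a.s. Since
$h_j\ge\varphi_i$ for $j\ge i$ and $\Phi_i$ is Lipschitz,
$\liminf R_n\ge E[\one\cdot Y]+\min_S\Phi_i$. By Dini's theorem,
$\min_S\Phi_i\uparrow f_{\min}$ as $i\to\infty$. \qedhere
\end{itemize}
\end{proof}

\section{Examples}\label{sec:ex}

\subsection{Exponential and polynomial growth}

Consider the exponential loss function of Kaaka\"i et al.\ (2022),
\[
l(x)=\sum_{i=1}^d\frac{e^{\lambda_ix_i}-1}{\lambda_i}
+\beta e^{\sum_i\lambda_ix_i},\qquad\lambda_i>0,\ \beta\ge0 .
\]
Here $h$ is coercive, so $\bar l=l$. Condition \eqref{E} holds and \eqref{Delta}
fails. Every integrable position with finite risk therefore has an optimal
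vector of probabilities, but for some positions its penalty is infinite.

If $\bar l=l$ and $h(y)\le C(1+\|y\|^2)$, then \eqref{E} holds. Indeed, with
$r=1+\|y\|$, convexity gives $h(y+\one)\le h(y)+h(y+r\one)/r\le h(y)+Cr$.

No bound of order $q>2$ is sufficient. Take $d=1$, $x_0=0$ and $s_0=2$. Choose
recursively $x_n\ge x_{n-1}+1$ with $x_n^{q-2}\ge ns_{n-1}$, and set
$s_n=x_n^{q-1}$. Let $l$ be continuous, zero on $(-\infty,0]$, and of slope
$s_n$ on $[x_n,x_{n+1}]$. This is a strict loss function with
$l(x)\le2|x|+|x|^q$. However, $\Psi(x_n)\le1+s_n/n$ and $h(x_n+1)\ge s_n-1$. So
\eqref{E} fails, and mass is lost for some position.

\subsection{Prescribing the cone of defects}

Let $N\subset\R^d_+$ be any closed convex cone, and let
\[
l(x)=2\sum_{i=1}^dx_i^++\exp\big(\dist(x,N^\circ)^2\big)-1 .
\]
Shifts by elements of $N^\circ\supset-\R^d_+$ do not increase the distance to
$N^\circ$. Hence $l$ is a finite strict loss function and $N^\circ\subset T$. If
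$u\notin N^\circ$, choose a unit vector $n\in N$ with $a=n\cdot u>0$. As
$t\to\infty$, we have $h(tn+u)\ge e^{(t+a)^2}-1$ and $\Psi(tn)=O(e^{t^2})$, so
$u\notin T$.

Thus $T^\circ=N$. By Theorem \ref{thm:main}(ii), all defects lie in $N$, and
every sufficiently small element of $N$ is the defect of a unique maximizer. For
$N=\R_+\one$, the systemic term depends on the total loss, and the $d$ measures
always lose the same mass. For $N=\R_+e_1$, only the first measure can lose mass.

\subsection{A finite duality gap}

For $d=1$, formula \eqref{prob} holds at every $X\in\dom R$. To see this, note
that if $l\ne\bar l$, then $\dom l^*$ is contained in $[1,\infty)$ or in
$[0,1]$. In the first case a maximizer satisfies $E[Z]\ge1$. In the second, $l$
is Lipschitz and $A(X)=\R$. The defect vanishes in both cases, so
$R(X)=\bar R(X)$.

For $d=2$, let
\[
l(x)=\begin{cases}2x_1^++x_2&\text{if }x_2+(x_1^+)^2\le0,\\
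+\infty&\text{otherwise.}\end{cases}
\]
Then $h(x)=|x_1|$ on its domain. We have $h^*(v)=\infty$ for $v_2<0$, while
$h^*(v_1,0)$ is $0$ for $|v_1|\le1$ and infinite otherwise. So $L=\R\times\{0\}$
and $g(y)=|y_1|$.

Let $Y=(\zeta,-(\zeta^+)^2)$ with $\zeta\sim\mathcal N(-1,1)$. Then $w\in A(X)$
if and only if $((\zeta-w_1)^+)^2-(\zeta^+)^2\le w_2$ a.s. This is impossible
for $w_1<0$, and it holds with $w_2=0$ for $w_1\ge0$. Since $-1$ is the only
median of $\zeta$,
\[
R(X)-\bar R(X)=E|\zeta|-E|\zeta+1|\in(0,\infty).
\]
Vectors of probabilities therefore underestimate this finite risk by a fixed
amount, whereas \eqref{rep} gives its exact value.

\section*{References}
\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=1pt}
\item Armenti, Y., Cr\'epey, S., Drapeau, S. and Papapantoleon, A. (2018).
Multivariate shortfall risk allocation and systemic risk. \emph{SIAM J.
Financial Math.} 9, 90--126.
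\item Artzner, P., Delbaen, F., Eber, J.-M. and Heath, D. (1999). Coherent
measures of risk. \emph{Math. Finance} 9, 203--228.
\item Bardou, O., Frikha, N. and Pag\`es, G. (2009). Computing VaR and CVaR
using stochastic approximation and adaptive unconstrained importance sampling.
\emph{Monte Carlo Methods Appl.} 15, 173--210.
\item Ben-Tal, A. and Teboulle, M. (1986). Expected utility, penalty functions,
and duality in stochastic nonlinear programming. \emph{Management Sci.} 32,
1445--1466.
\item Ben-Tal, A. and Teboulle, M. (2007). An old-new concept of convex risk
measures: the optimized certainty equivalent. \emph{Math. Finance} 17, 449--476.
\item Biagini, S. and Frittelli, M. (2008). A unified framework for utility
maximization problems: an Orlicz space approach. \emph{Ann. Appl. Probab.} 18,
929--966.
\item Blier-Wong, C., Lauzier, J.-G. and Van Oosten, Z. (2026). An axiomatic
foundation for optimized certainty equivalents. arXiv:2611.22119.
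\item Borwein, J. M. and Lewis, A. S. (1993). Partially-finite programming in
$L_1$ and the existence of maximum entropy estimates. \emph{SIAM J. Optim.} 3,
248--267.
\item Borwein, J. M. and Wolkowicz, H. (1981). Regularizing the abstract convex
program. \emph{J. Math. Anal. Appl.} 83, 495--530.
\item Bo\c{t}, R. I. and Fr\u{a}tean, A.-R. (2011). Looking for appropriate
qualification conditions for subdifferential formulae and dual representations
for convex risk measures. \emph{Math. Methods Oper. Res.} 74, 191--215.
\item Cheridito, P. and Li, T. (2009). Risk measures on Orlicz hearts.
\emph{Math. Finance} 19, 189--214.
\item Csisz\'ar, I. and Mat\'u\v{s}, F. (2012). Generalized minimizers of convex
integral functionals, Bregman distance, Pythagorean identities.
\emph{Kybernetika} 48, 637--689.
\item Filipovi\'c, D. and Svindland, G. (2012). The canonical model space for
law-invariant convex risk measures is $L^1$. \emph{Math. Finance} 22, 585--589.
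\item F\"ollmer, H. and Schied, A. (2002). Convex measures of risk and trading
constraints. \emph{Finance Stoch.} 6, 429--447.
\item Frittelli, M. and Rosazza Gianin, E. (2002). Putting order in risk
measures. \emph{J. Banking Finance} 26, 1473--1486.
\item Ghosh, A., Prashanth, L. A. and Jagannathan, K. (2024). Concentration
bounds for optimized certainty equivalent risk estimation. arXiv:2405.20933.
\item Kaaka\"i, S., Matoussi, A. and Tamtalini, A. (2022). Multivariate
optimized certainty equivalent risk measures and their numerical computation.
arXiv:2210.13825.
\item Kramkov, D. and Schachermayer, W. (1999). The asymptotic elasticity of
utility functions and optimal investment in incomplete markets. \emph{Ann. Appl.
Probab.} 9, 904--950.
\item Krasnosel'skii, M. A. and Rutickii, Ya. B. (1961). \emph{Convex Functions
and Orlicz Spaces}. Noordhoff.
\item Robbins, H. and Siegmund, D. (1971). A convergence theorem for non
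negative almost supermartingales and some applications. In \emph{Optimizing
Methods in Statistics}, 233--257. Academic Press.
\item Rockafellar, R. T. (1970). \emph{Convex Analysis}. Princeton University
Press.
\item Rockafellar, R. T. (1971). Integrals which are convex functionals, II.
\emph{Pacific J. Math.} 39, 439--469.
\item Rockafellar, R. T. and Wets, R. J.-B. (1998). \emph{Variational Analysis}.
Springer.
\item Svindland, G. (2009). Subgradients of law-invariant convex risk measures
on $L^1$. \emph{Statist. Decisions} 27, 169--199.
\item Yosida, K. and Hewitt, E. (1952). Finitely additive measures.
\emph{Trans. Amer. Math. Soc.} 72, 46--66.
\item Zinkevich, M. (2003). Online convex programming and generalized
infinitesimal gradient ascent. In \emph{Proc. 20th ICML}, 928--936.
\end{list}

\end{document}
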